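\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Gp}{(\mathrm{G}_p)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Generalized Sinkhorn algorithm with unbounded costs:\\ a necessary and sufficient condition on the convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convex regularizations of Optimal Transport for which the generalized Sinkhorn algorithm of Di Marino and Gerolin converges when the cost is unbounded. Let $\Phi$ be a superlinear $C^1$ entropy with conjugate $\Psi$, and let $1\le p<\infty$. The algorithm converges for every nonnegative cost in $L^p$ if and only if $\Phi$ is strictly convex and $\Psi'(s+\eta)=O(s^p\Psi'(s))$ as $s\to\infty$, for some $\eta>0$. The same condition decides whether its fixed points are always optimal. For regular entropies the threshold is the growth $t\log t/\log\log t$. At or above it, the plans converge in total variation whenever the problem has finite value. Below it, there is a continuous cost with all moments finite for which the algorithm stops after one iteration, at a measure that is not a coupling.
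\end{abstract}

\section{Introduction}

Regularized Optimal Transport (OT) is a standard way of comparing probability distributions in statistics and machine learning. The usual regularizer is the Shannon entropy, which leads to the Sinkhorn algorithm \cite{Cut}. Other convex functions are preferred when, for instance, sparse plans are wanted. Di Marino and Gerolin \cite{DMG} treat these choices together through the problem
\begin{equation}\label{eq:primal}
\OT_\ep(\rho_1,\rho_2)=\inf_{\gamma\in\Pi(\rho_1,\rho_2)}\int_{X\times Y}\big(c\,\gamma+\ep\,\Phi(\gamma)\big)\,d(\rho_1\otimes\rho_2),
\end{equation}
where $c$ is a cost, $\Phi$ is convex and superlinear, and couplings are identified with their densities.

Their main theorems \cite[Theorems 3.6 and 4.1]{DMG} concern the alternate maximization of the dual functional, called the generalized Sinkhorn algorithm. They state that its fixed points are the dual maximizers and that its iterates converge. Both assume a bounded cost, which excludes even the squared distance with Gaussian marginals. For the Shannon entropy, boundedness has recently been weakened to integrability \cite{BG}.

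In this paper we show that such an extension holds for some entropies and fails for others, and we find the exact dividing line. With $\Psi=\Phi^*$, the relevant condition for costs in $L^p(\rho_1\otimes\rho_2)$ is
\begin{equation*}
\text{there are }\eta,K>0\text{ such that }\quad \Psi'(s+\eta)\le K s^p\,\Psi'(s)\quad\text{for all }s\ge1. \tag{$\mathrm{G}_p$}
\end{equation*}

\subsection{Main contributions}

\begin{itemize}
\item We prove that the algorithm converges for all nonnegative costs in $L^p$, on all probability spaces, if and only if $\Phi$ is strictly convex and satisfies $\Gp$. This is also equivalent to the optimality of all fixed points (Theorem \ref{thm:main}). The Shannon, quadratic and Tsallis entropies satisfy $(\mathrm G_1)$.
\item For regular entropies we prove a stronger dichotomy (Theorem \ref{thm:dich}). If $t\,\Phi''(t)\log\log t$ stays away from zero, the algorithm converges for every cost with values in $[0,+\infty]$ for which \eqref{eq:primal} is finite. If this quantity tends to zero, the algorithm fails for a continuous cost that lies in every $L^p$, $p<\infty$.
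\item For bounded measurable costs and every strictly convex entropy, we obtain uniform convergence of the whole sequence of potentials. No normalization and no uniqueness of the maximizer are needed (Proposition \ref{prop:bounded}).
\end{itemize}

Our results are qualitative and concern two marginals. When the cost is unbounded and the maximizer is not unique up to constants, we do not claim that the potentials have a single limit point.

\subsection{Related work}

In finite dimension, dual coordinate ascent for strictly convex separable problems is classical \cite{TB}. In the continuous setting, Terj\'ek and Gonz\'alez-S\'anchez \cite{TGS} extend \cite{DMG} to certain entropies that are not superlinear, for Lipschitz costs on compact spaces. They also observe that, without superlinearity, a step may end at the boundary of the dual domain without matching the marginal. Our main counterexample shows that an unbounded cost can have the same effect for a superlinear entropy.

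For the quadratic entropy, Nutz \cite{Nutz} constructs potentials for square-integrable costs. He also points out that the uniqueness of potentials asserted in \cite{DMG} can fail. That assertion enters the proof of \cite[Theorem 4.1]{DMG}, and Proposition \ref{prop:bounded} removes the need for it. Linear convergence for the quadratic entropy is proved in \cite{GNR}, in a bounded setting and under further assumptions on the data.

The convergence theorems for unbounded costs that we know of concern the Shannon entropy; see \cite{Rus,NW,GN,BG}. The closest one is due to Brannan and Gerolin \cite[Theorem 1.4]{BG}, who obtain $L^1$ convergence of plans and normalized potentials for integrable costs with an integrable separable lower bound. It corresponds to the case $\Psi'(s)=e^s$, $p=1$ of the sufficiency part of Theorem \ref{thm:main}.

Several of our tools are borrowed. The transforms, their bounds for bounded costs and their non-expansiveness are from \cite{DMG}. In Lemma \ref{lem:reduction} we compare the iterates with a second run started from an almost optimal pair. This idea appears in Wang \cite[Lemma 3.3]{Wang} for matrix scaling, building on \cite{DGK}. The truncation in Lemma \ref{lem:nogap} is in the spirit of \cite{ST}. Proposition \ref{prop:compact} is the analogue of \cite[Theorem 1.3]{BG}, and it recovers the potentials from their sum on the optimal support, as is done in \cite{BL,Nutz}. The new ingredients are the condition $\Gp$, the estimates of the marginal error in Appendix \ref{app:conv}, which use no Pinsker inequality, and the construction showing that $\Gp$ is necessary.

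\section{Convex-regularized OT losses with unbounded costs}\label{sec:setting}

Let $(X,\rho_1)$ and $(Y,\rho_2)$ be probability spaces, let $\rho=\rho_1\otimes\rho_2$, and let $c:X\times Y\to[0,+\infty]$ be measurable. We write $\Pi=\Pi(\rho_1,\rho_2)$ for the set of $\gamma\ge0$ in $L^1(\rho)$ with $\int\gamma\,d\rho_2=1$ and $\int\gamma\,d\rho_1=1$ almost everywhere. Dividing the cost and the potentials by $\ep$ reduces everything to $\ep=1$. We therefore fix $\ep=1$ and call $\OT$ the value of \eqref{eq:primal}, with $0\cdot\infty=0$. \emph{We always assume that $\OT<\infty$.} This holds if $c\in L^1(\rho)$, since $1\in\Pi$.

\begin{definition}[Entropy, as in \cite{DMG}]
An Entropy is a convex, lower semicontinuous, superlinear function $\Phi:[0,\infty)\to[0,+\infty]$ which is finite and $C^1$ on $(0,\infty)$ and satisfies $\Phi(1)=\Phi'(1)=0$.
\end{definition}

The conjugate $\Psi(s)=\sup_{t\ge0}(st-\Phi(t))$ is finite, convex and nondecreasing. Let $\psi$ be its left derivative. For $t>0$ we have $t\in\partial\Psi(s)$ exactly when $s=\Phi'(t)$. Hence $\psi$ has limits $0$ and $+\infty$ at $-\infty$ and $+\infty$, it is strictly increasing where it is positive, and $\psi(s)\le1$ exactly when $s\le0$. If $\Phi$ is strictly convex, then $\psi=\Psi'$ is continuous and $\psi(\Phi'(t))=t$. We set $\psi(-\infty)=0$ and $\Psi(-\infty)=-\Phi(0)$.

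\paragraph{Dual functional:} Given real measurable functions $u$ on $X$ and $v$ on $Y$, we write
\[
z(x,y)=u(x)+v(y)-c(x,y),
\]
and similarly $z^n$, $\bar z$ for pairs $(u^n,v^n)$, $(\bar u,\bar v)$. For $(u,v)\in L^1(\rho_1)\times L^1(\rho_2)$ let
\[
D(u,v)=\int_X u\,d\rho_1+\int_Y v\,d\rho_2-\int_{X\times Y}\Psi(z)\,d\rho .
\]
By Young's inequality $\Psi(z)\ge\gamma z-\Phi(\gamma)$, this is well defined in $[-\infty,\OT]$. An integrable pair is \emph{admissible} if $D(u,v)>-\infty$. Bounded pairs are admissible. A \emph{maximizer} is a pair that maximizes $D$ on $L^1(\rho_1)\times L^1(\rho_2)$.

\begin{definition}[$(c,\ep,\Phi)$-transform]
For a measurable $v:Y\to\R$ we set
\begin{equation}\label{eq:transform}
\F v(x)=\sup\Big\{t\in\R:\ \int_Y\psi\big(t+v(y)-c(x,y)\big)\,d\rho_2(y)\le1\Big\}.
\end{equation}
The transform $\F u$ of a function on $X$ is defined symmetrically.
\end{definition}

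The integral in \eqref{eq:transform} is the left derivative of $t\mapsto\int\Psi(t+v-c)\,d\rho_2$, and it is strictly increasing where it is finite and positive. So $\F v(x)$ is the unique maximum point of $t-\int\Psi(t+v-c)\,d\rho_2$ whenever this concave function is proper. It is thus the transform $v^{(c,\ep,\Phi)}$ of \cite{DMG}. If the integral equals $1$ at some $t$, then $\F v(x)=t$, but for unbounded costs there may be no such $t$. The function $\F v$ is measurable, because the supremum may be taken over rational $t$. Directly from the definition,
\begin{equation}\label{eq:nonexp}
|v-\bar v|\le R\ \text{ a.e.}\quad\Longrightarrow\quad \F\bar v-R\le\F v\le\F\bar v+R .
\end{equation}

\subsection{The origin of the growth condition}

The following computation is only a motivation. Suppose that a point $x$ sends mass $m_k$ to a region where $z(x,\cdot)=s_k$, for $k=1,2,\dots$. If $u(x)$ is raised by $t$, the total of these masses becomes
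\[
\sum_k m_k\,\frac{\psi(s_k+t)}{\psi(s_k)} .
\]
For a cost in $L^p$, the a priori estimates amount to $\sum_k m_ks_k^p<\infty$. Under $\Gp$ the new mass is then finite and continuous for small $t$. Without $\Gp$ it can be infinite for every $t>0$, and then $u(x)$ cannot be raised even if $x$ sends too little mass.

\section{The regularized loss via duality}\label{sec:duality}

This section collects the tools needed for the algorithm. Throughout it, $\Phi$ is a \emph{strictly convex} Entropy. The sublevel sets of $\int\Phi(\gamma)\,d\rho$ are weakly compact in $L^1(\rho)$, by the theorems of de la Vall\'ee Poussin and Dunford--Pettis. The functional in \eqref{eq:primal} is strictly convex and lower semicontinuous. So there is a unique minimizer $\gamma^*$, and it vanishes on $\{c=\infty\}$.

\subsection{A priori estimates for the transforms}\label{sec:apriori}

At each point $(x,y)$ consider the convex function $E(s)=\Phi(\gamma^*)+\Psi(s)-\gamma^*s\ge0$. For real measurable $u,v$ define the \emph{gap}
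\[
\E(u,v)=\int_{X\times Y}E(z)\,d\rho\in[0,+\infty],
\]
where $E(z)=0$ on $\{c=\infty\}$. Since $\gamma^*\in\Pi$, for integrable pairs we have
\begin{equation}\label{eq:gap}
\E(u,v)=\OT-D(u,v).
\end{equation}
All statements below also hold with $X$ and $Y$ exchanged.

\begin{lemma}\label{lem:step}
Let $\E(u,v)<\infty$ and $\beta_x(t)=\int_Y\psi(z+t)\,d\rho_2$. Then, for a.e.\ $x$, the value $\F v(x)$ is finite and $\int_Y\psi(\F v+v-c)\,d\rho_2\le1$. Moreover, for every $\tau>0$,
\[
\E(u,v)-\E(\F v,v)\ \ge\ \tau\int_X\big(1-\beta_x(\tau)\big)_+\,d\rho_1\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Let $e(t)=\int_YE(z+t)\,d\rho_2$. For a.e.\ $x$ we have $e(0)<\infty$ and $\int\gamma^*d\rho_2=1$, and in particular $c(x,\cdot)$ is finite on a set of positive measure. Fix such an $x$. Since $E'=\psi-\gamma^*$, Tonelli's theorem gives
\[
e(t)-e(0)=\int_0^t(\beta_x(r)-1)\,dr\qquad\text{for all }t\in\R.
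\]
As $e\ge0$, the nondecreasing function $\beta_x$ is finite on $(-\infty,0)$. By dominated convergence it tends to $0$ at $-\infty$. By monotone convergence it is left-continuous and tends to $+\infty$ at $+\infty$. Hence $\Delta=\F v(x)-u(x)=\sup\{t:\beta_x(t)\le1\}$ is finite, satisfies $\beta_x(\Delta)\le1$, and minimizes $e$. Therefore
\[
e(0)-e(\Delta)\ge\max\{0,\,e(0)-e(\tau)\}\ge\tau(1-\beta_x(\tau))_+ ,
\]
and it remains to integrate in $x$.
\end{proof}

For integrable costs we also use the function $H(s)=\Psi(s)-s$. Young's inequality with $t=1,\frac12,\frac32$ gives
\begin{equation}\label{eq:coercive}
H\ge0,\qquad |s|\le2H(s)+2\max\{\Phi(\tfrac12),\Phi(\tfrac32)\}.
\end{equation}
The next two lemmas are proved in Appendix \ref{app:apriori}.

\begin{lemma}\label{lem:apriori}
Let $c\in L^1(\rho)$ and $\E(u,v)\le M$, and suppose that one of $u,v$ is integrable. Then both are integrable and
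\begin{equation}\label{eq:H}
\int H(z)\,d\rho=\E(u,v)+\int c\,d\rho-\OT .
\end{equation}
Moreover, with a constant $C$ depending only on $M$, $\Phi$ and $\|c\|_1$:
\begin{itemize}
\item[(i)] $\|u-\int u\,d\rho_1\|_1+\|v-\int v\,d\rho_2\|_1+|\int u\,d\rho_1+\int v\,d\rho_2|\le C$;
\item[(ii)] if $u=\F v$, then $u(x)-\int u\,d\rho_1\le C+2\int_Yc(x,y)\,d\rho_2(y)$ for a.e.\ $x$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:nogap}
Let $\E(u,v)<\infty$ and $\delta>0$. There is a pair $(\bar u,\bar v)$ such that $\bar u-u$ and $\bar v-v$ are bounded and $\E(\bar u,\bar v)<\delta$. In particular $\sup D=\OT$. If $c$ is bounded, there is a bounded maximizer.
\end{lemma}

\subsection{Maximizing sequences and complementary slackness}\label{sec:max}

The proofs of the following two statements are in Appendix \ref{app:max}. Neither requires a growth condition.

\begin{proposition}\label{prop:compact}
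Suppose that $\E(u_n,v_n)\to0$.
\begin{itemize}
\item[(i)] The functions $\psi(z_n)$ converge to $\gamma^*$ in $\rho$-measure.
\item[(ii)] If $c\in L^1(\rho)$, the pairs are integrable and $\int v_n\,d\rho_2=0$, then a subsequence converges in $L^1(\rho_1)\times L^1(\rho_2)$ to a maximizer.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:slack}
Let $c\in L^1(\rho)$ and let $(u,v)$ be admissible. The following are equivalent: $(u,v)$ is a maximizer; $D(u,v)=\OT$; $\psi(z)\in\Pi$. In this case $\psi(z)=\gamma^*$, $u=\F v$ and $v=\F u$. If $\Phi'(0+)=-\infty$, the maximizer is unique up to $(u,v)\mapsto(u+a,v-a)$, $a\in\R$.
\end{proposition}

Compared with \cite[Theorem 3.6]{DMG}, one implication is missing, namely that $u=\F v$ and $v=\F u$ imply optimality. This is the implication that depends on the growth of $\Phi$.

\section{Computational scheme: convergence and failure of the generalized Sinkhorn algorithm}\label{sec:sinkhorn}

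Starting from an admissible pair $(u^0,v^0)$, the algorithm of \cite{DMG} is
\begin{equation}\label{eq:IPFP}
u^n=\F v^{n-1},\qquad v^n=\F u^n,\qquad \gamma^n=\psi(u^n+v^n-c),\qquad n\ge1 .
\end{equation}

\paragraph{Example (classical entropies):} The Shannon entropy has $\psi(s)=e^s$. The Tsallis entropy of order $q>1$ has $\psi(s)=(1+(q-1)s)_+^{1/(q-1)}$, and $q=2$ is the quadratic case. In all these cases $\psi(s+1)/\psi(s)$ is bounded on $[1,\infty)$, so $(\mathrm G_1)$ holds.

\paragraph{Characterization of convergence:} We can now state the main theorem. The convergence statements of this section are proved in Appendix \ref{app:conv}, and the counterexamples are constructed in Appendix \ref{app:counter}.

\begin{theorem}[Equivalence of growth, convergence and maximality]\label{thm:main}
Let $\Phi$ be an Entropy and $1\le p<\infty$. The following are equivalent.
\begin{enumerate}
\item \emph{(Growth)} $\Phi$ is strictly convex and satisfies $\Gp$.
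\item \emph{(Convergence)} For all probability spaces, every cost $0\le c\in L^p(\rho)$ and every admissible $(u^0,v^0)$, the iterates \eqref{eq:IPFP} are admissible and $D(u^n,v^n)\to\OT$.
\item \emph{(Maximality)} For all probability spaces and every cost $0\le c\in L^p(\rho)$, each admissible pair with $u=\F v$ and $v=\F u$ is a maximizer.
\end{enumerate}
If these conditions hold, then in 2 we also have $\gamma^n\to\gamma^*$ in $L^1(\rho)$. Moreover, with $\lambda^n=\int v^nd\rho_2$, the sequence $(u^n+\lambda^n,v^n-\lambda^n)$ is relatively compact in $L^1(\rho_1)\times L^1(\rho_2)$ and all its limit points are maximizers. It therefore converges when the maximizer is unique up to constants, for instance when $\Phi'(0+)=-\infty$.

If they fail, there is a cost $0\le c\in L^p(\rho)$ on a product of Polish spaces for which the iterates started from $(0,0)$ are constant for $n\ge1$ and are not maximizers.
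\end{theorem}

Since the starting pair is arbitrary, the case $p=1$ also covers signed costs $c\in L^1(\rho)$ with $c(x,y)\ge\varphi_1(x)+\varphi_2(y)$ and $\varphi_i\in L^1(\rho_i)$. It suffices to subtract $\varphi_1$ and $\varphi_2$ from the cost and from the potentials.

\paragraph{An explicit threshold:} For regular entropies the condition can be read from $\Phi''$, and on the convergent side the cost need not be integrable or even finite.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\Phi$ be a strictly convex Entropy, of class $C^2$ near $+\infty$, such that $\Phi(0)<\infty$ and $\Phi(2t)\le C(1+\Phi(t))$ for some $C$ and all $t\ge0$. Set $\Lambda(t)=t\,\Phi''(t)\log\log t$.
\begin{itemize}
\item[(a)] Suppose that $\liminf_{t\to\infty}\Lambda(t)>0$. For every measurable cost $c:X\times Y\to[0,+\infty]$ with $\OT<\infty$ and every admissible $(u^0,v^0)$, the iterates are admissible, $D(u^n,v^n)\to\OT$, and $\gamma^n\to\gamma^*$ in $L^1(\rho)$.
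\item[(b)] Suppose that $\lim_{t\to\infty}\Lambda(t)=0$. There are probability measures $\rho_1,\rho_2$ on $\R$ and a continuous cost $c\ge0$, belonging to $L^p(\rho)$ for every $p<\infty$, such that the iterates started from $(0,0)$ satisfy $\gamma^n=\gamma^1$ and $\int\gamma^nd\rho\le\frac34$ for all $n\ge1$.
\end{itemize}
\end{theorem}

For example, suppose that for large $t$, up to an affine function, $\Phi(t)=t(\log t)^\alpha(\log\log t)^{-\beta}$ with $\alpha>0$. Then $\Lambda(t)\sim\alpha(\log t)^{\alpha-1}(\log\log t)^{1-\beta}$. Case (a) holds if $\alpha>1$, or if $\alpha=1$ and $\beta\le1$. Case (b) holds for all other values. In particular, the algorithm can fail for $t(\log t)^\alpha$ whenever $\alpha<1$.

For $\Phi(t)=\frac12(t-1)^2$, strong convexity gives $E(s)\ge\frac12(\psi(s)-\gamma^*)^2$. So in the quadratic case the plans in (a) converge in $L^2(\rho)$.

\paragraph{Bounded costs:} At the endpoint $p=\infty$ the growth condition disappears and the convergence is uniform. Strict convexity is still necessary, by Proposition \ref{prop:kink}.

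\begin{proposition}\label{prop:bounded}
Let $\Phi$ be a strictly convex Entropy, and let $c$, $u^0$ and $v^0$ be bounded. Then $(u^n,v^n)$ converges in $L^\infty(\rho_1)\times L^\infty(\rho_2)$ to a maximizer, and $\gamma^n\to\gamma^*$ in $L^\infty(\rho)$.
\end{proposition}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Section \ref{sec:apriori}: A priori estimates for the transforms}\label{app:apriori}

\subsection*{Proof of Lemma \ref{lem:apriori}}

\begin{proof}
Say that $v$ is integrable. We have
\[
E(z)=H(z)+(1-\gamma^*)u+\big[\Phi(\gamma^*)+(1-\gamma^*)(v-c)\big].
\]
The bracket is $\rho$-integrable, with integral $\OT-\int c\,d\rho$. For a.e.\ $x$, the term $(1-\gamma^*)u(x)$ has zero integral in $y$. Since $E$ and $H$ are nonnegative, integrating first in $y$ and then in $x$ gives \eqref{eq:H}.

By \eqref{eq:coercive} and $\OT\ge0$, it follows that $\|u+v\|_{L^1(\rho)}\le C_1=C_1(M,\Phi,\|c\|_1)$. In particular $u$ is integrable. Both (i) and (ii) are invariant under $(u,v)\mapsto(u+a,v-a)$, so we may assume $\int v\,d\rho_2=0$. Jensen's inequality then gives $\|u\|_1\le C_1$, hence $\|v\|_1\le2C_1$, and (i) follows.

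If $u=\F v$, then $\int\psi(z)\,d\rho_2\le1$ by Lemma \ref{lem:step}. So $\psi(z)\le2$, that is $z\le\Phi'(2)$, on a set of $y$ of measure at least $\frac12$. On that set $u(x)\le\Phi'(2)+c(x,y)+|v(y)|$. Averaging over it gives
\[
u(x)\le\Phi'(2)+2\int_Yc(x,y)\,d\rho_2(y)+2\|v\|_1,
\]
which proves (ii).
\end{proof}

\subsection*{Proof of Lemma \ref{lem:nogap}}

\begin{proof}
\emph{Step 1: truncated costs.} Let $c_k=\min\{c,k\}$, with dual functional $D_k$ and transform $\F_k$. For a bounded function $w$, formula \eqref{eq:transform} gives
\[
-\sup w\le\F_kw\le k-\inf w,\qquad \sup\F_kw-\inf\F_kw\le k .
\]
By Lemma \ref{lem:step} and \eqref{eq:gap}, applied to $c_k$, transforms do not decrease $D_k$. So a transform, a shift by constants and a second transform take any bounded pair, without decreasing $D_k$, into the set of pairs with values in $[0,k]$ and $[-k,k]$ respectively. This set is convex and weakly compact in $L^2(\rho_1)\times L^2(\rho_2)$, and $D_k$ is concave and strongly continuous on it. Hence some $(u_k,v_k)$ maximizes $D_k$ among all bounded pairs.

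Since $\Psi\in C^1$, differentiation in bounded directions shows that $\gamma_k=\psi(u_k+v_k-c_k)\in\Pi$. The equality case of Young's inequality and the monotonicity of $\Psi$ give
\begin{equation}\label{eq:trunc}
\int\big(c_k\gamma_k+\Phi(\gamma_k)\big)d\rho=D_k(u_k,v_k)\le D(u_k,v_k)\le\OT .
\end{equation}
If $c\le k$, the left-hand side is at least $\OT$, so $(u_k,v_k)$ is a bounded maximizer.

\emph{Step 2: bounded pairs with small gap.} By \eqref{eq:trunc}, a subsequence of $(\gamma_k)$ converges weakly in $L^1(\rho)$ to some $\gamma\in\Pi$. Along this subsequence, for every $j$,
\[
\int\big(c_j\gamma+\Phi(\gamma)\big)d\rho\le\liminf_kD(u_k,v_k).
\]
Letting $j\to\infty$ gives $\OT\le\liminf_kD(u_k,v_k)$. So there is a bounded pair $(\tilde u,\tilde v)$ with $\E(\tilde u,\tilde v)<\delta$.

\emph{Step 3: staying close to $(u,v)$.} Let $f=\tilde u-u$, $h=\tilde v-v$ and $T_R(s)=\max\{-R,\min\{s,R\}\}$. The map $T_R$ is odd, nondecreasing and $1$-Lipschitz, so $T_R(f)+T_R(h)=T_R(f)-T_R(-h)$ lies between $0$ and $f+h$. By convexity,
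\[
E\big(z+T_R(f)+T_R(h)\big)\le E(z)+E(\tilde z).
\]
By dominated convergence, $\E(u+T_R(f),v+T_R(h))\to\E(\tilde u,\tilde v)<\delta$ as $R\to\infty$. A large $R$ gives the required pair.
\end{proof}

\section{Section \ref{sec:max}: Maximizing sequences and complementary slackness}\label{app:max}

\subsection*{Proof of Proposition \ref{prop:compact}}

\begin{proof}
Every subsequence has a further subsequence along which $E(z_n)\to0$ a.e. We may therefore assume this convergence.

(i) At a point where $\gamma^*>0$, the convex function $E\ge0$ vanishes only at $\Phi'(\gamma^*)$. Hence $z_n\to\Phi'(\gamma^*)$ and $\psi(z_n)\to\gamma^*$. At a.e.\ point where $\gamma^*=0$ we have $\Phi(0)<\infty$ and $E(s)=\int_{-\infty}^s\psi$. This function is nondecreasing and is positive at $\Phi'(t)$ for each $t>0$. So $\psi(z_n)\le t$ for large $n$, and $\psi(z_n)\to0$.

(ii) By Lemma \ref{lem:apriori}, $(u_n)$ and $(v_n)$ are bounded in $L^1$. Let $S_x=\{y:\gamma^*(x,y)>0\}$. By Fubini's theorem there is a set $X_0$ of full measure such that, for $x\in X_0$, we have $\rho_2(S_x)>0$ and $u_n(x)+v_n(y)$ has a finite limit for a.e.\ $y\in S_x$. For $x\in X_0$ the sequence $u_n(x)$ is bounded. Otherwise $|v_n|\to\infty$ a.e.\ on $S_x$ along a subsequence, which contradicts Fatou's lemma.

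Choose a countable family $\{x_k\}\subset X_0$ for which $B=\bigcup_kS_{x_k}$ has the largest possible measure. Then $\rho_2(S_x\setminus B)=0$ for all $x\in X_0$. Thus $\gamma^*=0$ a.e.\ on $X\times(Y\setminus B)$, which forces $\rho_2(B)=1$. Extract a subsequence along which $u_n(x_k)$ converges for every $k$. Then $v_n$ converges a.e.\ to a finite limit $v$, and consequently $u_n$ converges on $X_0$ to a finite limit $u$. Both limits are integrable by Fatou's lemma, and $E(z)=0$ a.e. By \eqref{eq:gap}, $(u,v)$ is a maximizer.

By \eqref{eq:H}, $\int H(z_n)\,d\rho\to\int H(z)\,d\rho$. Scheff\'e's lemma gives $H(z_n)\to H(z)$ in $L^1(\rho)$. By \eqref{eq:coercive}, the sequence $(z_n)$ is then uniformly integrable, so $u_n+v_n\to u+v$ in $L^1(\rho)$. Since $\int v_n\,d\rho_2=0$, integration in $y$ shows that $(u_n)$ converges in $L^1(\rho_1)$, necessarily to $u$. It follows that $v_n\to v$ in $L^1(\rho_2)$.
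\end{proof}

\subsection*{Proof of Proposition \ref{prop:slack}}

\begin{proof}
The first two conditions are equivalent by Lemma \ref{lem:nogap}. They imply $E(z)=0$ a.e., hence $E'(z)=0$, that is $\psi(z)=\gamma^*\in\Pi$. Conversely, let $\gamma=\psi(z)\in\Pi$. Integrating the identity $c\gamma+\Phi(\gamma)=(u+v)\gamma-\Psi(z)$ gives $D(u,v)\ge\OT$.

When $\psi(z)\in\Pi$, the integral in \eqref{eq:transform} equals $1$ at $t=u(x)$, so $u=\F v$, and likewise $v=\F u$. Finally, if $\Phi'(0+)=-\infty$, then $\psi$ is positive on $\R$ and therefore injective, so $\gamma^*$ determines $u+v$.
\end{proof}

\section{Convergence proofs for the generalized Sinkhorn algorithm}\label{app:conv}

In this appendix $\Phi$ is strictly convex and $(u^0,v^0)$ is admissible. By Lemma \ref{lem:step}, the iterates are finite a.e., the gap does not increase at any half-step, and
\begin{equation}\label{eq:columns}
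\int_X\gamma^n\,d\rho_1\le1\qquad\rho_2\text{-a.e., for }n\ge1 .
\end{equation}
We introduce the gain and the mass deficit at step $n$,
\[
g_n=\E(u^n,v^n)-\E(u^{n+1},v^n),\qquad d_n=\int_X\Big(1-\int_Y\gamma^n\,d\rho_2\Big)_+d\rho_1 .
\]
We have $g_n\ge0$ and $\sum_ng_n<\infty$. For $0\le r\le r'\le\infty$ with $r$ finite, $(1-r)_+\le(1-r')_++\min\{1,r'-r\}$. Together with Lemma \ref{lem:step}, this gives for every $\tau>0$
\begin{equation}\label{eq:key}
d_n\le\frac{g_n}{\tau}+\int_X\min\Big\{1,\int_Y\big[\psi(z^n+\tau)-\psi(z^n)\big]d\rho_2\Big\}\,d\rho_1 .
\end{equation}
We also set $\omega_L(\tau)=\sup_{s\le L}(\psi(s+\tau)-\psi(s))$. Since $\psi$ is continuous and vanishes at $-\infty$, we have $\omega_L(\tau)\to0$ as $\tau\downarrow0$, for each fixed $L$.

\begin{lemma}\label{lem:reduction}
If $\liminf_nd_n=0$, then $\E(u^n,v^n)\to0$ and $\gamma^n\to\gamma^*$ in $L^1(\rho)$.
\end{lemma}

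\begin{proof}
Let $m_1=\int\gamma^nd\rho_2$ and $m_2=\int\gamma^nd\rho_1$. By \eqref{eq:columns}, $\|1-m_2\|_1=\int(1-m_1)\,d\rho_1$. Hence
\[
\|1-m_1\|_1+\|1-m_2\|_1=2d_n .
\]
Fix $\delta>0$. Lemma \ref{lem:nogap} provides a pair $(\bar u^0,\bar v^0)$ with gap less than $\delta$ and with $R=\|\bar v^0-v^0\|_\infty<\infty$. Let $(\bar u^n,\bar v^n)$ be the iterates started from it. Their gap stays below $\delta$, and \eqref{eq:nonexp} gives $|u^n-\bar u^n|\le R$ and $|v^n-\bar v^n|\le R$ for $n\ge1$. By convexity of $E$,
\[
E(z^n)\le E(\bar z^n)+(\gamma^n-\gamma^*)\big[(u^n-\bar u^n)+(v^n-\bar v^n)\big],
\]
and on $\{c=\infty\}$ both sides vanish. Integration gives $\E(u^n,v^n)\le\delta+2Rd_n$. The left-hand side is nonincreasing in $n$, so its limit is at most $\delta$. As $\delta$ is arbitrary, the limit is zero.

By Proposition \ref{prop:compact}(i), $\gamma^n\to\gamma^*$ in measure. Since $\int\gamma^nd\rho\le1=\int\gamma^*d\rho$, we have $\|\gamma^n-\gamma^*\|_1\le2\int(\gamma^*-\gamma^n)_+\,d\rho$, which tends to zero by dominated convergence.
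\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
We prove $1\Rightarrow2\Rightarrow3\Rightarrow1$.

\emph{$1\Rightarrow2$.} By Lemma \ref{lem:apriori} and induction, all the iterates are integrable, hence admissible. Apply part (ii) of that lemma to $(u^n,v^{n-1})$. Apply its symmetric version and part (i) to $(u^n,v^n)$. We get a constant $C\ge0$, independent of $n\ge1$, such that
\begin{equation}\label{eq:dom}
z^n(x,y)\le a(x)+b(y),\qquad a=C+2\int_Yc\,d\rho_2,\qquad b=C+2\int_Xc\,d\rho_1 .
\end{equation}
By Jensen's inequality, $a\in L^p(\rho_1)$ and $b\in L^p(\rho_2)$.

Fix $L\ge1$ and $0<\tau\le\eta$, and let $a(x)\le L$. If $z^n(x,y)>2L$, then $b(y)>L$ and $z^n(x,y)\le2b(y)$. So $\Gp$ gives, for such $x$,
\[
\psi(z^n+\tau)-\psi(z^n)\le\omega_{2L}(\tau)+K(2b)^p\,\mathbf 1_{\{b>L\}}\,\gamma^n .
\]
The factor in front of $\gamma^n$ depends only on $y$, so we can use \eqref{eq:columns} to integrate it. From \eqref{eq:key} we obtain
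\[
d_n\le\frac{g_n}{\tau}+\omega_{2L}(\tau)+\rho_1(a>L)+2^pK\int_{\{b>L\}}b^p\,d\rho_2 .
\]
Letting $n\to\infty$, then $\tau\to0$, then $L\to\infty$ shows that $d_n\to0$. Lemma \ref{lem:reduction} and \eqref{eq:gap} give statement 2 and the convergence of the plans. The assertions about the potentials follow from Proposition \ref{prop:compact}(ii), applied to each subsequence, and from Proposition \ref{prop:slack}.

\emph{$2\Rightarrow3$.} The iterates started from such a pair are constant, so $D(u,v)=\OT$.

\emph{$3\Rightarrow1$.} Suppose that 1 fails. If $\Phi$ is strictly convex we use Proposition \ref{prop:stall}, and otherwise Proposition \ref{prop:kink}. Each gives an admissible fixed point which is not a maximizer and which is reached from $(0,0)$ in one iteration. This also proves the last assertion of the theorem.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:dich}}

\begin{proof}
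(a) \emph{Step 1: growth of $\psi$.} Let $\ell=\log\psi$. For large $s$ and $t=\psi(s)$ we have $\Phi''(t)>0$ and, with some constant $A$,
\[
\ell'(s)=\frac1{t\,\Phi''(t)}=\frac{\log\ell(s)}{\Lambda(t)}\le A\log\ell(s).
\]
In particular $\ell'\le A\sqrt\ell$, so $\ell(s)=O(s^2)$ and then $\ell'(s)=O(\log s)$. Hence there are $B,L\ge2$ such that
\begin{equation}\label{eq:fine}
\psi(s+\tau)\le s^{B\tau}\psi(s)\qquad\text{for }s\ge L,\ 0\le\tau\le1 .
\end{equation}

\emph{Step 2: growth of the iterates.} The inequalities $\Psi(s)\ge2\gamma^*s-\Phi(2\gamma^*)$ and $\Psi(s)\ge-\Phi(0)$ give
\[
\gamma^*|s|\le E(s)+\Phi(2\gamma^*)+\Phi(0).
\]
The functions $\Phi(2\gamma^*)$ and $c\gamma^*$ are integrable. So there is $C_1$ such that $\int|u+v|\gamma^*d\rho\le C_1$ for every pair with $\E(u,v)\le\E(u^0,v^0)$. Since $\gamma^*\in\Pi$, this gives
\[
\|u^n\|_1\le\|v^{n-1}\|_1+C_1,\qquad\|v^n\|_1\le\|u^n\|_1+C_1 .
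\]
Thus the iterates are admissible, and $\|u^n\|_1+\|v^n\|_1\le C_2n$ for $n\ge1$.

\emph{Step 3: the deficit.} Let $n\ge B$ and take $\tau=1/n$. If $u^n(x)\le n^2$, then $z^n\le n^2+|v^n|$, and \eqref{eq:fine} gives
\[
\psi(z^n+\tau)-\psi(z^n)\le\omega_L(1/n)+\Big[\big(n^2+|v^n|\big)^{B/n}-1\Big]\gamma^n .
\]
The bracket is nonnegative and depends only on $y$. Also $\rho_1(u^n>n^2)\le C_2/n$. We insert these bounds in \eqref{eq:key}, and use \eqref{eq:columns} and Jensen's inequality for the concave power $B/n\le1$:
\[
d_n\le ng_n+\frac{C_2}{n}+\omega_L(1/n)+\big(n^2+C_2n\big)^{B/n}-1=ng_n+o(1).
\]
Since $\sum_ng_n<\infty$, we have $\liminf_nng_n=0$. Lemma \ref{lem:reduction} and \eqref{eq:gap} conclude the proof of (a).

(b) Fix $\eta,q>0$, and let $t=\psi(s)$ with $s$ large. Since $\Phi''(r)\le1/r$ for large $r$, we have $s=\Phi'(t)\le\log t+O(1)$, hence $\log s\le2\log\log t$. Therefore
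\[
\Phi'(s^qt)-\Phi'(t)=\int_t^{s^qt}\frac{\Lambda(r)}{r\log\log r}\,dr\le\frac{q\log s}{\log\log t}\,\sup_{r\ge t}\Lambda(r)\le2q\sup_{r\ge t}\Lambda(r)\le\eta
\]
for all large $s$. This means that $\psi(s+\eta)\ge s^q\psi(s)$ for all large $s$. As $\eta$ and $q$ are arbitrary, $\Gp$ fails for every $p$, and Proposition \ref{prop:stall} applies.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:bounded}}

\begin{proof}
By Lemma \ref{lem:nogap} and Proposition \ref{prop:slack}, the algorithm has a bounded fixed point. By \eqref{eq:nonexp}, the iterates are then uniformly bounded, say $z^n\le L$. Now \eqref{eq:key} gives $d_n\le g_n/\tau+\omega_L(\tau)$ for every $\tau>0$. So $d_n\to0$, and $\E(u^n,v^n)\to0$ by Lemma \ref{lem:reduction}. The numbers $\int v^nd\rho_2$ are bounded, so Proposition \ref{prop:compact}(ii) gives a subsequence $(u^{n_j},v^{n_j})$ converging in $L^1$ to a bounded maximizer $(\bar u,\bar v)$.

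Let $M\ge1$ be a bound for $\gamma^*=\psi(\bar z)$. For a.e.\ $x$, the set $\{y:\gamma^*(x,y)\ge\frac12\}$ has measure at least $1/(2M)$. On this set $\bar z$ lies in the compact interval $[\Phi'(\frac12),\Phi'(M)]$. Fix $t>0$. The functions $\psi(s+t)-\psi(s)$ and $\psi(s)-\psi(s-t)$ are continuous and positive on that interval. Hence there is $\theta>0$, independent of $x$, with
\[
\int_Y\psi(\bar u-t+\bar v-c)\,d\rho_2\le1-\theta,\qquad\int_Y\psi(\bar u+t+\bar v-c)\,d\rho_2\ge1+\theta .
\]
On bounded sets $\psi$ is bounded and uniformly continuous, and $v^{n_j}\to\bar v$ in measure. So, for large $j$, replacing $\bar v$ by $v^{n_j}$ changes both integrals by less than $\theta$, uniformly in $x$. By \eqref{eq:transform}, $\|u^{n_j+1}-\bar u\|_\infty\le t$. Since $(\bar u,\bar v)$ is a fixed point, \eqref{eq:nonexp} keeps all later iterates within distance $t$ of it. Thus the potentials converge uniformly, and so does $\gamma^n=\psi(z^n)$.
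\end{proof}

\section{Counterexamples: necessity of the conditions on $\Phi$}\label{app:counter}

By \eqref{eq:transform}, we have $u(x)=\F v(x)$ in each of the following two situations, where $\beta_x(t)=\int_Y\psi(z+t)\,d\rho_2$:
\begin{equation}\label{eq:criterion}
\beta_x(0)=1,\qquad\text{or}\qquad\beta_x(0)\le1<\beta_x(t)\ \text{ for all }t>0 .
\end{equation}
The same criterion applies with $X$ and $Y$ exchanged.

\begin{proposition}\label{prop:stall}
Let $\Phi$ be a strictly convex Entropy for which $\Gp$ fails. There are probability measures $\rho_1,\rho_2$ on $\R$ and a continuous cost $0\le c\in L^p(\rho)$ such that the iterates started from $(0,0)$ are equal, for all $n\ge1$, to one admissible pair $(u,v)$. This pair satisfies $\int\psi(z)\,d\rho\le\frac34$ and is not a maximizer. If $\Gp$ fails for every $p$, then $c$ can be chosen in $\bigcap_{p<\infty}L^p(\rho)$.
\end{proposition}

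\begin{proof}
\emph{Step 1: parameters.} Let $p_k=p$ for $k\in\N=\{1,2,\dots\}$, or $p_k=k$ for the last assertion. Since $(\mathrm G_{p_k})$ fails with $\eta=1/k$ and $K=2^k$, there is $s_k\ge1$ with
\[
\psi(s_k+1/k)\ge2^ks_k^{p_k}\,\psi(s_k).
\]
Let $(m_k)$ be the probability vector proportional to $2^{-k}s_k^{-p_k}$. Then
\begin{equation}\label{eq:series}
\sum_km_ks_k^p<\infty,\qquad\qquad\sum_km_k\frac{\psi(s_k+t)}{\psi(s_k)}=\infty\quad\text{for every }t>0 .
\end{equation}
If $p_k=k$, the first sum is finite for every $p$.

Since $\psi$ and $\Phi'$ are continuous and $\psi(0)=1$, we can fix $\delta\in(0,\frac12]$ with
\begin{equation}\label{eq:delta}
\psi\big(\Phi'(2)-\Phi'(2-\delta)\big)\le\tfrac32 .
\end{equation}
Set $\sigma=\Phi'(\delta/3)<0$. Let $r_k$ be a power of $\frac12$ such that $\delta/6\le r_k\psi(s_k)\le\delta/3$. As $\psi(s_k)>1$, we have $r_k<\frac16$.

\emph{Step 2: the spaces.} Let $\mathcal C=(\mathbb Z/2\mathbb Z)^{\N}$ be the Cantor group, with its Haar probability measure $\mu$. Choose cylinder sets $A_k\subset\{\xi:\xi_1=0\}$ and $B_k\subset\{\xi:\xi_1=1\}$, both of measure $r_k$. Define
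\[
X=\N\times\mathcal C,\qquad\rho_1=\sum_km_k\,\delta_k\otimes\mu,\qquad Y=X\sqcup\{*\},\qquad\rho_2=\tfrac12\rho_1+\tfrac12\delta_*,
\]
where $*$ is an isolated point. For $x=(i,\xi)$ and $y=(j,\theta)$ in $X$, set
\[
\zeta(x,y)=\begin{cases}s_j&\text{if }\xi+\theta\in A_j,\\ s_i&\text{if }\xi+\theta\in B_i,\\ \sigma&\text{otherwise.}\end{cases}
\]
For fixed $x$, each of the three cases contributes at most $\delta/3$ to $\int_X\psi(\zeta)\,d\rho_1(y)$. After a shift by $t>0$, the first case contributes $\sum_jm_jr_j\psi(s_j+t)$, which is infinite by \eqref{eq:series} and $r_j\ge\delta/(6\psi(s_j))$. Thus
\begin{equation}\label{eq:blocked}
\int_X\psi(\zeta)\,d\rho_1\le\delta,\qquad\int_X\psi(\zeta+t)\,d\rho_1=\infty\quad\text{for every }t>0,
\end{equation}
when $x$ is fixed and we integrate in $y\in X$. The same holds when $y\in X$ is fixed and we integrate in $x$, the divergence now coming from the sets $B_i$.

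\emph{Step 3: the potentials and the cost.} Set $v(j,\theta)=s_j$, and let
\[
q(x)=\int_X\psi\big(\zeta(x,y)-v(y)\big)\,d\rho_1(y),\qquad w(x)=\Phi'(2-q(x)).
\]
By \eqref{eq:blocked}, $0\le q\le\delta$, so $w$ takes values in $I=[\Phi'(2-\delta),\Phi'(2)]\subset(0,\infty)$. By the intermediate value theorem, there is $\lambda\in I$ with $\int\psi(w-\lambda)\,d\rho_1=1$. We complete the definitions by
\[
v(*)=-\lambda,\qquad\zeta(x,*)=w(x)-\lambda,\qquad u(i,\xi)=s_i+\Phi'(2),\qquad c=u+v-\zeta .
\]
For $x=(i,\xi)$ and $y=(j,\theta)$ we have
\[
0\le c(x,y)\le s_i+s_j+\Phi'(2)-\sigma,\qquad 0\le c(x,*)=s_i+\Phi'(2)-w(x)\le s_i+\Phi'(2).
\]
By \eqref{eq:series}, the cost has the stated integrability.

By translation invariance of $\mu$, the value $q(i,\xi)$ depends only on $i$. So $c$ is locally constant on $X\times Y$. Both $X$ and $Y$ are homeomorphic to closed subsets of $\R$. By Tietze's theorem we may therefore regard $\rho_1,\rho_2$ as measures on $\R$, and $c$ as a nonnegative continuous function on $\R^2$.

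\emph{Step 4: the iterates.} We apply \eqref{eq:criterion} three times. First, $u-c=\zeta-v$, so for every $x$
\[
\int_Y\psi(u-c)\,d\rho_2=\tfrac12q(x)+\tfrac12\psi(w(x))=1 .
\]
Hence $\F0=u$. Second, $u+v-c=\zeta$. So $\F u(y)=v(y)$ for $y\in X$ by \eqref{eq:blocked}, and for $y=*$ by the choice of $\lambda$. Third, \eqref{eq:delta} and \eqref{eq:blocked} give, for every $x$ and every $t>0$,
\[
\int_Y\psi(\zeta)\,d\rho_2\le\frac\delta2+\frac34\le1,\qquad\int_Y\psi(\zeta+t)\,d\rho_2=\infty .
\]
Hence $\F v=u$.

We conclude that $(u^n,v^n)=(u,v)$ for all $n\ge1$. This pair is integrable and has finite gap by Lemma \ref{lem:step}, so it is admissible. Finally, $\int\psi(\zeta)\,d\rho\le\frac\delta2+\frac12\le\frac34$. Thus $\psi(\zeta)\notin\Pi$, and $(u,v)$ is not a maximizer by Proposition \ref{prop:slack}.
\end{proof}

The second construction is an instance of the classical fact that coordinate ascent can stop at a point where the objective is not differentiable.

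\begin{proposition}\label{prop:kink}
Let $\Phi$ be an Entropy that is not strictly convex. There is a bounded Borel cost $c\ge0$ on a product of compact metric probability spaces for which the iterates started from $(0,0)$ are equal, for all $n\ge1$, to one bounded pair that is not a maximizer.
\end{proposition}

\begin{proof}
There is $\sigma\in\R$ with $\partial\Psi(\sigma)=[t_1,t_2]$ and $t_1<t_2$. Let $\psi_+$ be the right derivative of $\Psi$. Choose points $s_-<0<s_+$ at which $\Psi$ is differentiable, so that $\psi(s_-)<1<\psi(s_+)$. For small $r>0$ there are step functions $h_{01},h_{10}$ on the circle $\mathbb T=\R/\mathbb Z$, with values in $\{s_-,s_+\}$, such that
\[
\int_{\mathbb T}\psi(h_{01})=1-r,\qquad\int_{\mathbb T}\psi(h_{10})=1+r .
\]
Both take the value $s_+$ on a set of positive measure. For small $r$ there is also a step function $h_{00}=h_{11}$ with
\[
\int_{\mathbb T}\psi(h_{00})=1-r,\qquad\int_{\mathbb T}\psi_+(h_{00})=1+r .
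\]
Indeed, take it equal to $\sigma$ on an arc of length $2r/(t_2-t_1)$, and divide the rest of the circle between $s_-$ and $s_+$ so that the first equality holds.

Let $X=Y=\{0,1\}\times\mathbb T$ with the uniform probability measure. Set $\zeta((i,\xi),(j,\theta))=h_{ij}(\xi-\theta)$, $M=\max\zeta$ and $c=M-\zeta$. When either variable is fixed and we integrate in the other, the pair $(\int\psi(\zeta),\int\psi_+(\zeta))$ equals $(1-r,1)$ or $(1,1+r)$. For $t>0$ we have $\psi(\zeta+t)\ge\psi_+(\zeta)$, with strict inequality where $\zeta=s_+$. By \eqref{eq:criterion}, $\F0=M$ and $\F M=0$, so all the iterates equal $(M,0)$.

Now consider the pair $(M+t\mathbf 1_{\{i=0\}},\,-t\mathbf 1_{\{j=0\}})$. The linear part of $D$ does not depend on $t$. The function $z$ changes by $t$ on the block $(i,j)=(0,1)$, by $-t$ on the block $(1,0)$, and not at all on the diagonal blocks. So the derivative of $D$ at $t=0$ is $-\frac14(1-r)+\frac14(1+r)=\frac r2>0$, and $(M,0)$ is not a maximizer.
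\end{proof}

\end{document}
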